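\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\epsg}{\varepsilon_g}
\newcommand{\epsH}{\varepsilon_H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Proximal Point Chord Method for Nonconvex Optimization:\\
A Short Proof of the He--Zhang Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

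\begin{document}
\maketitle

\begin{abstract}
Third-order tensor methods reach an $(\epsg,\epsH)$-approximate second-order stationary point of a nonconvex function in $\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ evaluations. He and Zhang recently proved that a second-order oracle suffices for this rate, independently of the dimension and up to a logarithmic factor. In this paper, we give a short proof of their bound under the same assumptions. We apply Newton's method with a frozen Hessian to the proximal subproblem, and we test its contraction instead of proving it. If the test fails, the last two steps exhibit a large value of the third derivative, and polarization turns this value into a decrease of the objective at one of four explicit points. The only analytic tool is Taylor's formula, and the number of Hessian evaluations carries no logarithm. The same argument recovers the complexity bounds of He and Zhang's adaptive Newton--CG method. Finally, a variant replaces the logarithmic factor in the total oracle complexity by an additive term.
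\end{abstract}

\medskip

{\bf Keywords:} nonconvex optimization; proximal point method; chord method; oracle complexity.

\medskip

{\bf MSC Classification (2020):} 90C26, 90C30, 49M15, 90C60.

\section{Introduction}\label{sec:intro}
Higher-order smoothness makes stationary points cheaper to find. Call $x$ an $(\epsg,\epsH)$-approximate second-order stationary point of $f$ if $\|\nabla f(x)\|\le\epsg$ and $\lambda_{\min}(\nabla^2f(x))>-\epsH$. For a Lipschitz Hessian, cubic regularization finds such a point in $\cO(\max\{\epsg^{-3/2},\epsH^{-3}\})$ evaluations \citep{nesterovpolyak2006}. For a Lipschitz third derivative, tensor methods need only $\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ \citep{birgin2017,cartis2020}, and no dimension-free method has a better exponent of $\epsg$ \citep{carmon2020}. These methods, however, evaluate third derivatives and approximately minimize nonconvex quartic models.

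In convex optimization, the third derivative is controlled by the Hessian. \citet{nesterov2021} used this fact to carry out a third-order step with one Hessian and logarithmically many gradients. More recently, \citet{dorn2026} determined the second-order oracle complexity of this class up to constant factors.

In nonconvex optimization, no such control is available. \citet{carmon2017} proposed to run a convex method anyway and to extract descent from its failure, a principle they named ``convex until proven guilty''. They also observed that trying a negative-curvature direction with both signs cancels the cubic Taylor term. \citet{hinder2018} applied these ideas to cutting plane methods and obtained the exponent $4/3$, with a number of gradient evaluations that grows with the dimension.

The closest work is that of \citet[Theorem~4.7]{hezhang2026}, who obtained the dimension-free bound $\widetilde\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ with a second-order oracle, eigenvalue computations, and linear solves. Theirs is the only proof known to us. They apply Newton's method to a proximal function and compare each inner Hessian with the Hessian at the proximal center by a two-sided spectral test. Two interpolation inequalities and five lemmas then show that a violated test gives descent, and that otherwise the Newton steps either descend or contract. Five further lemmas treat an adaptive inexact version.

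In this paper, we prove the same bound with a simpler method. We keep the proximal function, the local norm, and the parameters of He and Zhang, but we freeze the Hessian and check only that the steps stay below a geometric sequence. If they do, the gradient soon becomes small. If they do not, we already hold three short vectors $a,b,c$ for which $\nabla^3f(x)[a,b,c]$ is very negative, and one of four points of the form $x\pm4a\pm4b\pm4c$ decreases $f$. The spectral test, the comparison of Hessians and their inverses, the contraction lemma, and both interpolation inequalities are no longer needed. The argument also tolerates inexact linear algebra, at the price of different constants. In addition, a variant with exact linear algebra makes the logarithm additive, which addresses a question in the concluding remarks of \citet{hezhang2026}.

\section{Preliminaries}\label{sec:prelim}
We consider the problem $\min_{x\in\bR^n}f(x)$, where $f$ is three times differentiable and has a finite infimum $f_{\inf}$. One second-order oracle evaluation gives $f$, $\nabla f$, and $\nabla^2f$ at one point. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the norm it induces on matrices and trilinear forms. For a symmetric matrix $M$, let $M[u,v]\coloneqq\inner{Mu}{v}$. For a symmetric trilinear form $T$, let $T[z]$ be the matrix of $T[z,\cdot,\cdot]$. The symbol $\widetilde\cO$ suppresses logarithmic factors. The assumptions are those of \citet{hezhang2026}.

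\begin{assumption}\label{ass:H}
There is $L_H>0$ with $\|\nabla^2f(x)-\nabla^2f(y)\|_{\op}\le L_H\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:T}
There is $L_T>0$ with $\|\nabla^3f(x)-\nabla^3f(y)\|_{\op}\le L_T\|x-y\|$ for all $x,y$.
\end{assumption}

Given a base point $x$, put $g\coloneqq\nabla f(x)$, $H\coloneqq\nabla^2f(x)$, $T\coloneqq\nabla^3f(x)$, and
\[
P(u)\coloneqq\inner gu+\tfrac12H[u,u]+\tfrac16T[u,u,u].
\]
The tensor $T$ and the polynomial $P$ appear only in the analysis. Under Assumption~\ref{ass:T}, Taylor's formula gives
\begin{align}
\|\nabla^2f(x+u)-H-T[u]\|_{\op}&\le\tfrac{L_T}2\|u\|^2,\label{eq:taylorH}\\
|f(x+u)-f(x)-P(u)|&\le\tfrac{L_T}{24}\|u\|^4.\label{eq:taylorf}
\end{align}
Every decrease in Section~\ref{sec:chord} comes from averaging $P$ over a few points. For $a,b,c\in\bR^n$, define the following list, in which repetitions are counted:
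\[
S(a,b,c)\coloneqq\{a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c\}.
\]

\begin{lemma}\label{lem:average}
For all $a,b,c\in\bR^n$, we have
\begin{align}
\tfrac89P(a)+\tfrac19P(-2a)&=\tfrac23\big(\inner ga+H[a,a]\big),\label{eq:two}\\
\tfrac14\textstyle\sum_{u\in S(a,b,c)}P(u)&=\tfrac12\big(H[a,a]+H[b,b]+H[c,c]\big)+T[a,b,c].\label{eq:four}
\end{align}
\end{lemma}
\begin{proof}
Identity \eqref{eq:two} follows by expansion; the cubic terms cancel. The points in \eqref{eq:four} are $\sigma_1a+\sigma_2b+\sigma_3c$ with signs satisfying $\sigma_1\sigma_2\sigma_3=1$. Each sign has mean zero. So does the product of two different signs, since it equals the third. Hence the only monomials of degree one, two, or three that survive the average are the squares $\sigma_i^2$ and the product $\sigma_1\sigma_2\sigma_3$. The latter occurs six times in $T[u,u,u]$.
\end{proof}

Identity \eqref{eq:four} is a form of the classical polarization identity. The three-point curvature step of \citet{hezhang2026} is its case $b=c$. Allowing $b\ne c$ is what lets us use two consecutive steps in place of an eigenvector.

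\paragraph{Organization.} Section~\ref{sec:chord} contains the method and the complete proof of the main result, Theorem~\ref{thm:main}. The later sections are supplements. Section~\ref{sec:cg} treats unknown constants and inexact linear algebra, and Section~\ref{sec:log} removes the logarithmic factor. Appendix~\ref{app:hz} derives the bound for the original algorithm of He and Zhang from our lemmas.

\section{Proximal Point Chord Method}\label{sec:chord}
In this section, Assumptions~\ref{ass:H} and~\ref{ass:T} are in force. We choose the regularization parameter and the radius as
\begin{equation}\label{eq:param}
\mu\coloneqq\min\{(L_T\epsg^2)^{1/3},\epsH/2\},\qquad r\coloneqq\tfrac1{16}\sqrt{\mu/L_T}.
\end{equation}
The two lemmas below use this choice only through $256L_Tr^2\le\mu$ and $16\mu r\le\epsg$.

\subsection{Algorithm design}
At the outer iterate $x=x^k$, let $g,H,T,P$ be as in Section~\ref{sec:prelim}, and define
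\[
\Phi_k(y)\coloneqq f(y)+\mu\|y-x\|^2,\qquad A\coloneqq\nabla^2\Phi_k(x)=H+2\mu I.
\]
If $\lambda_{\min}(H)\le-\mu$, the method takes a negative-curvature step at once. Otherwise $A\succ\mu I$, and the local norm $\|u\|_k\coloneqq(A[u,u]/\mu)^{1/2}$ satisfies
\begin{equation}\label{eq:norm}
\|u\|\le\|u\|_k,\qquad H[u,u]\le\mu\|u\|_k^2.
\end{equation}
In that case we apply the chord method, that is, Newton's method with the fixed matrix $A$, to $\Phi_k$:
\begin{equation}\label{eq:chord}
z^0\coloneqq0,\qquad d^t\coloneqq-A^{-1}\nabla\Phi_k(x+z^t),\qquad z^{t+1}\coloneqq z^t+d^t.
\end{equation}
The step $d^t$ is taken only if $\|d^t\|_k\le2^{-t-1}r$. Thus every inner iterate has $\|z^t\|_k\le r$ by construction. Monitoring the chord steps is classical \citep{deuflhard2004}, and reusing Hessians is the basis of the lazy methods of \citet{doikov2023}.

When the inner loop is interrupted, the method moves to the best of at most four candidates. These are built from the rescaled steps
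\[
w^t\coloneqq r\,d^t/\|d^t\|_k,
\]
as specified in Algorithm~\ref{alg:chord}. A zero step is followed only by zero steps, so all rescaled steps used there are defined.

\begin{algorithm}[ht]
\caption{Proximal Point Chord Method}\label{alg:chord}
\begin{algorithmic}[1]
\Require starting point $x^0$, accuracies $\epsg,\epsH>0$, parameters $\mu,r$ from \eqref{eq:param}.
\For{$k=0,1,2,\ldots$}
  \State Set $x=x^k$ and $z^0=0$.
  \For{$t=0,1,2,\ldots$}
    \If{($t=0$ or $\|\nabla f(x+z^t)\|\le\epsg$) and $\lambda_{\min}(\nabla^2f(x+z^t))\le-\mu$}\label{line:test}
      \State Let $v$ be an eigenvector for this eigenvalue with $\|v\|=r$.
      \State Set $\cC=S(z^t,v,v)$; \textbf{break}.\Comment{negative curvature}
    \EndIf
    \State \textbf{if} $\|\nabla f(x+z^t)\|\le\epsg$ \textbf{then return} $x+z^t$.
    \State Compute $d^t$ by \eqref{eq:chord}.
    \If{$\|d^t\|_k\le2^{-t-1}r$}
      \State Set $z^{t+1}=z^t+d^t$.
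    \ElsIf{$t=0$}
      \State Set $\cC=\{w^0/4,\,-w^0/2\}$; \textbf{break}.\Comment{large step}
    \Else
      \State Set $\cC=S(2z^{t-1}+2z^t,\,4w^{t-1},\,4w^t)$; \textbf{break}.\Comment{failed contraction}
    \EndIf
  \EndFor
  \State Choose $x^{k+1}\in\argmin_{y\in x+\cC}f(y)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
For $t\ge1$, integrate $\nabla^2\Phi_k$ along the last step and use $\nabla\Phi_k(x+z^{t-1})=-Ad^{t-1}$. This gives
\begin{equation}\label{eq:key}
\nabla\Phi_k(x+z^t)=B_td^{t-1},\qquad B_t\coloneqq\int_0^1\big(\nabla^2f(x+z^{t-1}+\tau d^{t-1})-H\big)\,\mathrm d\tau.
\end{equation}
All points in this integral lie within distance $r$ of $x$.

\begin{lemma}[Sufficient decrease]\label{lem:decrease}
Under Assumption~\ref{ass:T}, if $256L_Tr^2\le\mu$, then every outer update satisfies
\[
f(x^{k+1})-f(x^k)\le-\frac{\mu r^2}{32}.
\]
\end{lemma}
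\begin{proof}
By \eqref{eq:taylorf}, the left-hand side is at most any weighted average of $P$ over $\cC$, plus $\frac{L_T}{24}\max_{u\in\cC}\|u\|^4$. We bound this quantity in each of the three cases.

\emph{Negative curvature.} We have $H[z^t,z^t]\le\mu r^2$, trivially for $t=0$ and by \eqref{eq:norm} for $t\ge1$. By \eqref{eq:taylorH}, we also have $H[v,v]+T[z^t,v,v]\le-\mu r^2+\frac12L_Tr^4$. The candidates have norm at most $3r$, so \eqref{eq:four} gives
\begin{equation}\label{eq:case1}
f(x^{k+1})-f(x^k)\le\big(\tfrac12-1\big)\mu r^2+\big(\tfrac12+\tfrac{81}{24}\big)L_Tr^4\le-\tfrac12\mu r^2+4L_Tr^4.
\end{equation}

\emph{Large step.} Since $g=-Ad^0$, we have $\inner g{w^0}=-\mu r\|d^0\|_k\le-\frac12\mu r^2$. The candidates have norm at most $r/2$, so \eqref{eq:two} with $a=w^0/4$ and \eqref{eq:norm} give
\begin{equation}\label{eq:case2}
f(x^{k+1})-f(x^k)\le\tfrac23\big(-\tfrac18+\tfrac1{16}\big)\mu r^2+\tfrac1{384}L_Tr^4=-\tfrac1{24}\mu r^2+\tfrac1{384}L_Tr^4.
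\end{equation}

\emph{Failed contraction.} Here $\|d^t\|_k>2^{-t-1}r\ge\frac12\|d^{t-1}\|_k$. By \eqref{eq:chord} and \eqref{eq:key}, we have $B_td^{t-1}=-Ad^t$. Taking the inner product with $d^t$ and rescaling yields
\[
B_t[w^{t-1},w^t]=-\mu r^2\,\frac{\|d^t\|_k}{\|d^{t-1}\|_k}\le-\tfrac12\mu r^2.
\]
Let $m\coloneqq(z^{t-1}+z^t)/2$. Integrating \eqref{eq:taylorH} shows that $\|B_t-T[m]\|_{\op}\le\frac12L_Tr^2$, and hence
\[
T[m,w^{t-1},w^t]\le-\tfrac12\mu r^2+\tfrac12L_Tr^4.
\]
For any $a,b,c$ of local norm at most $r$, the points of $S(4a,4b,4c)$ have norm at most $12r$, so \eqref{eq:four} and \eqref{eq:norm} give
\begin{equation}\label{eq:tetra}
\min_{u\in S(4a,4b,4c)}f(x+u)-f(x)\le24\mu r^2+64\,T[a,b,c]+864L_Tr^4.
\end{equation}
With $(a,b,c)=(m,w^{t-1},w^t)$, we obtain
\begin{equation}\label{eq:case3}
f(x^{k+1})-f(x^k)\le-8\mu r^2+896L_Tr^4.
\end{equation}

Since $L_Tr^4\le\mu r^2/256$, each of the bounds \eqref{eq:case1}, \eqref{eq:case2}, and \eqref{eq:case3} is at most $-\mu r^2/32$.
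\end{proof}

\begin{lemma}[Length of the inner loop]\label{lem:length}
Under Assumption~\ref{ass:H}, if $16\mu r\le\epsg$, then every inner loop ends at an index
\[
t\le N\coloneqq1+\big\lceil\log_2(1+L_Hr^2/\epsg)\big\rceil.
\]
\end{lemma}
\begin{proof}
For $t\ge1$, we have $\|B_t\|_{\op}\le L_Hr$ and $\|d^{t-1}\|\le2^{-t}r$. By \eqref{eq:key},
\begin{equation}\label{eq:gradient}
\|\nabla f(x+z^t)\|\le2\mu\|z^t\|+\|\nabla\Phi_k(x+z^t)\|\le2\mu r+2^{-t}L_Hr^2.
\end{equation}
At $t=N$ this is at most $\epsg/8+\epsg/2$. The method then either finds negative curvature or returns.
\end{proof}

To state the result, put
\[
\Lambda(L)\coloneqq(f(x^0)-f_{\inf})\max\{L^{1/3}\epsg^{-4/3},\,4L\epsH^{-2}\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:H} and~\ref{ass:T}, Algorithm~\ref{alg:chord} stops at an $(\epsg,\epsH)$-approximate second-order stationary point. Its number of second-order oracle evaluations is at most
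\[
\big(2^{13}\Lambda(L_T)+1\big)(N+5)=\widetilde\cO\big(1+(f(x^0)-f_{\inf})\max\{L_T^{1/3}\epsg^{-4/3},L_T\epsH^{-2}\}\big),
\]
where $N=1+\lceil\log_2(1+\frac{L_H\mu}{256L_T\epsg})\rceil$. At most $2^{14}\Lambda(L_T)+2$ of them require the Hessian.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:decrease} and \eqref{eq:param}, there are at most $32(f(x^0)-f_{\inf})/(\mu r^2)=2^{13}\Lambda(L_T)$ outer updates. Every inner loop is finite by Lemma~\ref{lem:length}, so the method returns a point. That point has gradient norm at most $\epsg$, and line~\ref{line:test} ensures that its Hessian has smallest eigenvalue greater than $-\mu>-\epsH$. Each outer iteration queries at most $N+1$ inner iterates and four candidates. It needs the Hessian only at its first and last inner iterates.
\end{proof}

Up to absolute constants, this is the bound of \citet[Theorem~4.7]{hezhang2026}, including the logarithmic factor. We have not optimized the constants, which are larger than theirs.

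\section{Adaptive Proximal Point Chord--CG Method}\label{sec:cg}
We now drop the knowledge of $L_T$ and access Hessians only through matrix--vector products. We use two standard facts, both in exact arithmetic.
\begin{itemize}
\item[(F1)] Let $M$ be symmetric, $\eta>0$, and $\rho\in(0,1)$. With probability at least $1-\rho$, the randomized Lanczos method finds a unit vector $v$ with $M[v,v]\le\lambda_{\min}(M)+\eta$ in $\cO(\min\{n,\sqrt{1+\|M\|_{\op}/\eta}\,\log(2n/\rho)\})$ products. No bound on $\|M\|_{\op}$ has to be supplied. See \citet{kuczynski1992} and \citet[Appendix~B]{royer2020}.
\item[(F2)] Let $\mu I\preceq A\preceq\kappa\mu I$. The conjugate gradient (CG) method for $Ad=b$, started at zero, ends within $n$ steps. Its $j$th residual has norm at most $2\sqrt\kappa\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j\|b\|$. See \citet[Chapter~5]{nocedal2006}.
\end{itemize}
Given $\delta\in(0,1)$ and $L_{\rm in}\ge L_{\min}>0$, we make three changes to Algorithm~\ref{alg:chord}. The third follows the update rule of \citet{hezhang2026}.
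\begin{enumerate}
\item Carry out the $\ell$th curvature test by (F1), with $\eta=\mu/4$ and $\rho=\delta/(\ell(\ell+1))$. Rescale the output to $\|v\|=r$, and report negative curvature if $\nabla^2f(x+z^t)[v,v]\le-\frac34\mu r^2$.
\item Let $d^t$ be the first CG iterate whose residual $e^t\coloneqq Ad^t+\nabla\Phi_k(x+z^t)$ satisfies $\|e^t\|\le\frac\mu{32}\|d^t\|$.
\item Replace $L_T$ in \eqref{eq:param} by an estimate $L$, initially $L_{\rm in}$. If the best candidate decreases $f$ by at least $\mu r^2/32$, accept it and replace $L$ by $\max\{L_{\min},L/2\}$. Otherwise, double $L$ and restart from $x^k$.
\end{enumerate}
Let $\bar L\coloneqq\max\{L_{\rm in},2L_T\}$, and let $\mu_0$ and $N_0$ be the values of $\mu$ and $N$ at $L=L_{\min}$.

\begin{theorem}\label{thm:cg}
Under Assumptions~\ref{ass:H} and~\ref{ass:T}, the following holds with probability at least $1-\delta$. The modified method keeps $L\in[L_{\min},\bar L]$ and stops at an $(\epsg,\epsH)$-approximate second-order stationary point after at most
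\[
\big(2^{14}\Lambda(\bar L)+\log_2(\bar L/L_{\rm in})+1\big)(N_0+5)
\]
oracle evaluations. If all queried Hessians have norm at most $U_H$, the number of Hessian--vector products is $\widetilde\cO\big((1+\Lambda(\bar L))\min\{n,\sqrt{1+U_H/\mu_0}\}\big)$.
\end{theorem}
\begin{proof}
By a union bound, all Lanczos calls succeed with probability at least $1-\delta$, and we work on this event. A test that reports no negative curvature then certifies $\lambda_{\min}>-\mu$. Hence \eqref{eq:norm} holds whenever a step is computed, and any returned point has the required properties.

Identity \eqref{eq:key} becomes $\nabla\Phi_k(x+z^t)=B_td^{t-1}+e^{t-1}$. This adds at most $\mu r/32\le\epsg/512$ to \eqref{eq:gradient}, so Lemma~\ref{lem:length} holds for every $L$. Since $r$ decreases in $L$, all inner loops end by index $N_0$.

Suppose that $L\ge L_T$, so that $256L_Tr^2\le\mu$. We now have $g=-Ad^0+e^0$ and $B_td^{t-1}=-Ad^t+e^t-e^{t-1}$. The three cases of Lemma~\ref{lem:decrease} therefore start from
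\[
\nabla^2f(x+z^t)[v,v]\le-\tfrac34\mu r^2,\qquad
\inner g{w^0}\le-\tfrac{31}{64}\mu r^2,\qquad
B_t[w^{t-1},w^t]\le\big(-\tfrac{31}{64}+\tfrac1{32}\big)\mu r^2.
\]
The coefficients of $\mu r^2$ in \eqref{eq:case1}, \eqref{eq:case2}, and \eqref{eq:case3} become $-\frac14$, $-\frac5{128}$, and $-5$, and the other terms are unchanged. All three bounds remain below $-\mu r^2/32$, so the candidate is accepted. It follows that $L\le\bar L$ throughout.

Since $\mu r^2$ decreases in $L$, the number $K$ of acceptances is at most $2^{13}\Lambda(\bar L)$. The number $J$ of rejections satisfies $L_{\rm in}2^{J-K}\le\bar L$. There are at most $K+J+1$ inner loops, which gives the evaluation bound.

Finally, let $\kappa\coloneqq2+U_H/\mu$ and $b\coloneqq-\nabla\Phi_k(x+z^t)$. A CG iterate $d$ with residual $\|e\|\le\|b\|/(64\kappa)$ passes the stopping test, because $\kappa\mu\|d\|\ge\|Ad\|\ge\|b\|/2\ge32\kappa\|e\|$. By (F1), (F2), and $\mu\ge\mu_0$, each inner iteration thus takes $\widetilde\cO(\min\{n,\sqrt{1+U_H/\mu_0}\})$ products.
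\end{proof}

This recovers the guarantees of \citet[Section~5]{hezhang2026}. In particular, for small accuracies the number of products is $\widetilde\cO(\max\{\epsg^{-5/3},\epsH^{-5/2}\})$. A finite $U_H$ exists if the initial sublevel set is bounded, since Hessians are queried only within distance $r$ of it.

\section{Removing the Logarithmic Factor}\label{sec:log}
The factor $N$ in Theorem~\ref{thm:main} arises because a late interruption earns the same decrease as an early one. We now arrange for the decrease to grow with $t$, so that it pays for the inner loop. For this purpose we return to fresh Hessians and to a spectral test of the kind introduced by \citet{hezhang2026}. Our test compares consecutive Hessians, and its tolerance shrinks more slowly than the steps.

Use the parameters \eqref{eq:param} and keep iteration $t=0$ of Algorithm~\ref{alg:chord}. For $t\ge1$, put $D_t\coloneqq\nabla^2f(x+z^t)-\nabla^2f(x+z^{t-1})$ and test whether
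\begin{equation}\label{eq:spectral}
-2^{-t-1}A\preceq D_t\preceq2^{-t-1}A.
\end{equation}
\begin{itemize}
\item If \eqref{eq:spectral} fails, a generalized eigenvector gives $\sigma\in\{-1,1\}$ and $v$ with $\|v\|_k=r$ and $\sigma D_t[v,v]\le-2^{-t-1}\mu r^2$. Leave the inner loop with $\cC=S(4\sigma w^{t-1},4v,4v)$.
\item If \eqref{eq:spectral} holds, return $x+z^t$ when its gradient norm is at most $\epsg$. Otherwise, take the full Newton step $d^t=-\nabla^2\Phi_k(x+z^t)^{-1}\nabla\Phi_k(x+z^t)$ and set $z^{t+1}=z^t+d^t$.
\end{itemize}

\begin{lemma}[One Newton step]\label{lem:newton}
Under Assumptions~\ref{ass:H} and~\ref{ass:T}, let $d$ be a Newton step for $\Phi_k$ at $y$ with $\|d\|_k\le r$. Then $\|\nabla\Phi_k(y+d)\|\le\frac{L_H}2\|d\|^2$. Suppose further that $D\coloneqq\nabla^2f(y+d)-\nabla^2f(y)$ satisfies $\pm D\preceq\gamma A$, and that $\nabla^2\Phi_k(y+d)\succeq\alpha A$ with $\alpha>0$. Then the Newton step $d^+$ at $y+d$ satisfies
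\[
\alpha\|d^+\|_k\le\big(\tfrac\gamma2+\tfrac1{256}\big)\|d\|_k.
\]
\end{lemma}
\begin{proof}
The Newton equation gives $\nabla\Phi_k(y+d)=\int_0^1(\nabla^2f(y+\tau d)-\nabla^2f(y))d\,\mathrm d\tau$, which implies the first claim. Apply \eqref{eq:taylorH} at the base point $y$ with $u=\tau d$ and with $u=d$. This shows that the matrix in the integral differs from $\tau D$ by at most $L_T\|d\|^2\le\mu/256$ in norm. Hence
\[
\alpha\mu\|d^+\|_k^2\le-\inner{\nabla\Phi_k(y+d)}{d^+}\le\tfrac12|D[d,d^+]|+\tfrac\mu{256}\|d\|\|d^+\|\le\big(\tfrac\gamma2+\tfrac1{256}\big)\mu\|d\|_k\|d^+\|_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:log}
Under Assumptions~\ref{ass:H} and~\ref{ass:T}, the method of this section stops at an $(\epsg,\epsH)$-approximate second-order stationary point after at most
\[
5\cdot2^{13}\Lambda(L_T)+N+1
\]
second-order oracle evaluations.
\end{theorem}
\begin{proof}
As long as the tests \eqref{eq:spectral} hold, summing them gives $\nabla^2\Phi_k(x+z^t)\succeq A/2$. In particular, a returned point has $\nabla^2f\succ-\frac32\mu I\succ-\epsH I$. Lemma~\ref{lem:newton} with $\alpha=\frac12$ and $\gamma=\frac14$ gives $\|d^t\|_k\le3^{-t}r/2$ by induction. Thus $\|z^t\|_k\le r$ at all inner iterates. The first claim of that lemma now yields \eqref{eq:gradient}, so every inner loop ends by index $N$.

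Suppose that \eqref{eq:spectral} fails at $t\ge1$. Then $d^{t-1}\ne0$, and integrating $\nabla^3f$ along this step gives $\|D_t-T[d^{t-1}]\|_{\op}\le L_Tr\|d^{t-1}\|$. Since $r/\|d^{t-1}\|_k\ge2\cdot3^{t-1}$, we obtain
\[
T[\sigma w^{t-1},v,v]\le-\tfrac12\big(\tfrac32\big)^{t-1}\mu r^2+L_Tr^4.
\]
By \eqref{eq:tetra} and $928L_Tr^4\le4\mu r^2$, it follows that
\[
f(x^{k+1})-f(x^k)\le\big(28-32(\tfrac32)^{t-1}\big)\mu r^2\le-(t+1)\mu r^2.
\]
Lemma~\ref{lem:decrease} covers $t=0$. So an outer update made at any index $t$ decreases $f$ by at least $(t+1)\mu r^2/32$, and it costs at most $t+5\le5(t+1)$ evaluations. All outer updates together therefore cost at most $160(f(x^0)-f_{\inf})/(\mu r^2)=5\cdot2^{13}\Lambda(L_T)$ evaluations. The final inner loop costs at most $N+1$.
\end{proof}

\section{Concluding Remarks}
We have shown that the He--Zhang bound follows from Taylor's formula and two averaging identities, once the contraction of the inner iteration is tested and its failure is used for descent. For fixed problem constants, Theorem~\ref{thm:log} gives the rate $\cO(\max\{\epsg^{-4/3},\epsH^{-2}\})$ of third-order tensor methods with no logarithmic loss. That theorem uses a Hessian at every inner iterate. We do not know whether the same total cost can be reached with a bounded number of Hessians per outer iteration, as in Algorithm~\ref{alg:chord}. We have also not studied the numerical behavior of these methods.

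\appendix

\section{The algorithm of He and Zhang}\label{app:hz}
Theorem~\ref{thm:main} attains the bound with a different method from Algorithm~2 of \citet{hezhang2026}. For completeness, we show that Lemmas~\ref{lem:average} and~\ref{lem:newton} also give the bound for that algorithm. The division into cases is theirs.

Their radius is $\Delta=\sqrt\mu\,r$ and their local norm is $\sqrt\mu\,\|\cdot\|_k$, with $\mu,r$ from \eqref{eq:param}. Put $R\coloneqq16r$, so that $L_TR^2=\mu$. Define $E_t\coloneqq\nabla^2f(x+z^t)-H$ and
\[
\Omega(u)\coloneqq\tfrac12\inner{g+\nabla f(x+u)}u-\tfrac1{12}\big(\nabla^2f(x+u)-H\big)[u,u]+\tfrac{L_T}{192}\|u\|^4.
\]
Starting from $z^0=0$, each inner iteration executes the first applicable rule below.
\begin{itemize}
\item[(i)] If $(H+\mu I+4sE_t)[v,v]\le0$ for a sign $s$ and a unit vector $v$, take a pair minimizing this expression and set $x^{k+1}=x+u$. Here $u$ minimizes $\Omega$ over $\{\pm Rv\}$ if $t=0$, and over $S(4sz^t,\frac R2v,\frac R2v)$ if $t\ge1$.
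\item[(ii)] If $t=1$ and $\|z^1\|_k=r$, set $x^{k+1}=x+z^1$.
\item[(iii)] Take a Newton step for $\Phi_k$, shortened to local norm $r$ if it is longer.
\end{itemize}

\begin{theorem}
Under Assumptions~\ref{ass:H} and~\ref{ass:T}, this algorithm reaches an $(\epsg,\epsH)$-approximate second-order stationary point within $(640\Lambda(L_T)+1)(N+4)$ second-order oracle evaluations.
\end{theorem}
\begin{proof}
Wherever (i) does not apply, we have $\pm E_t\preceq A/4$ and hence $\nabla^2f(x+z^t)\succ-\frac54\mu I\succ-\epsH I$. If $\|z^1\|_k<r$, Lemma~\ref{lem:newton} with $\alpha=\frac34$ and $\gamma=\frac12$ shows that each later Newton step has at most half the local norm of its predecessor. So no step is shortened, and $\|\nabla f(x+z^t)\|\le4\mu r+2^{-t}L_Hr^2$ for $t\ge1$. In all cases, therefore, $\|z^t\|_k\le2r$, and by index $N$ the inner loop ends or reaches the desired point. It remains to show that (i) and (ii) decrease $f$ by at least $\frac25\mu r^2$, since this allows at most $640\Lambda(L_T)$ outer updates.

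In case (ii), $z=z^1$ satisfies $\inner gz\le-\mu r^2$ and $H[z,z]\le\mu r^2$. Moreover, $T[z,z,z]\le\frac14\mu r^2+\frac12L_Tr^4$ by \eqref{eq:taylorH}. Then \eqref{eq:taylorf} gives $f(x+z)-f(x)\le-\frac{11}{24}\mu r^2+\frac18L_Tr^4\le-\frac25\mu r^2$.

In case (i), we first compare $\Omega$ with $f$. Let $\phi(\tau)\coloneqq f(x+\tau u)$, so that $|\phi^{(4)}|\le L_T\|u\|^4$ almost everywhere. Expanding $\phi(1)$, $\phi'(1)$, and $\phi''(1)$ at zero with integral remainders gives
\[
f(x+u)-f(x)-\Omega(u)+\tfrac{L_T}{192}\|u\|^4=\tfrac1{12}\int_0^1\tau(1-\tau)(1-2\tau)\,\phi^{(4)}(1-\tau)\,\mathrm d\tau.
\]
The right-hand side is at most $\frac{L_T}{192}\|u\|^4$ in absolute value. Together with \eqref{eq:taylorf}, this yields
\[
f(x+u)-f(x)\le\Omega(u)\le P(u)+\tfrac5{96}L_T\|u\|^4.
\]
We average the last expression over the candidates. For $t=0$, the average is at most $(-\frac12+\frac5{96})\mu R^2$. For $t\ge1$, the vector $a=4sz^t$ has $\|a\|_k\le R/2$, and \eqref{eq:taylorH} gives $H[v,v]+T[a,v,v]\le-\mu+8L_Tr^2=-\frac{31}{32}\mu$. The candidates satisfy $\|u\|^2\le\frac94R^2$, and the mean of $\|u\|^2$ is at most $\frac34R^2$. By \eqref{eq:four}, the average is therefore at most
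\[
\big(\tfrac18-\tfrac{31}{128}+\tfrac5{96}\cdot\tfrac94\cdot\tfrac34\big)\mu R^2=-\tfrac{15}{512}\mu R^2=-\tfrac{15}2\mu r^2.
\]
Both averages are below $-\frac25\mu r^2$, as required.
\end{proof}

\end{document}
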